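\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KK}{\mathbb{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\alg}{\overline{\mathbb{Q}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\loopie}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\pr}{pr}

\title{From Polynomial Programs to Linear Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

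\begin{document}

\begin{abstract}
Loop synthesis asks for a loop that satisfies given polynomial invariants and is non-trivial, in that it visits infinitely many states. Kenison, Kov\'acs and Varonka synthesised linear loops for invariants generated by pure difference binomials. We prove that, over the algebraic numbers and with auxiliary variables, linear loops suffice for arbitrary polynomial invariants. If the invariants are satisfied by a non-trivial program with polynomial assignments, non-deterministic branching and disequality guards, then they are satisfied by a non-trivial linear loop.

We also bound the number of variables that the linear loop needs. The bound is computable and depends only on the number of indeterminates and the degree of the invariants. It applies whenever their variety has a positive-dimensional component that is not of log general type, and we show that this covers the invariant ideal of every non-trivial program as above.

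Both results rest on a geometric statement: an irreducible affine variety of positive dimension is either of log general type or covered by non-constant images of the multiplicative group. We derive it from the recent theorem of Xu, and of Chen and Tseng, on rational curves in singular Fano varieties.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{polynomial invariant} of a loop is an equation $p(x_1,\dots,x_d)=0$ that the loop variables satisfy at every iteration. In \emph{loop synthesis} the invariants are given and the loop is sought. A loop that rests at one solution of the equations is of no interest, so the loop is required to be \emph{non-trivial}: the vector $\bm x=(x_1,\dots,x_d)$ must take infinitely many values.

Kenison, Kov\'acs and Varonka~\cite{KKV} synthesised loops for ideals generated by pure difference binomials. They stressed that linear updates are enough for these invariants, however high their degree. One would like to know how far this phenomenon extends. Are there invariants that some loop with polynomial updates maintains, but no linear loop does?

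\emph{We show that there are none, provided that algebraic constants and auxiliary variables are allowed.}\smallskip

\noindent\textbf{Loops with Auxiliary Variables.}
A \emph{linear loop} has the form
\[
\loopie\colon\quad \bm y\leftarrow \bm y_0;\ \text{while}\ \star\ \text{do}\ \bm y\leftarrow M\bm y ,
\]
where $M$ is an $s\times s$ matrix and $s\ge d$. The first $d$ entries of $\bm y$ form the \emph{state} $\bm x$, and the others are \emph{auxiliary}. Invariants and non-triviality refer to the state alone. Constants lie in a field $\KK$, which throughout is either $\alg$ or $\CC$. The method of Humenberger et al.~\cite{HABK} synthesises such loops once $s$ is fixed. Both \cite{HABK} and \cite{KKV} ask for an upper bound on $s$ in terms of the invariants.

We compare linear loops with \emph{polynomial programs}. These start from one initial vector and may use auxiliary variables, polynomial assignments, non-deterministic control flow and guards of the form $h\ne0$ (Section~\ref{sec:programs}). Their variables can grow doubly exponentially, so in general no linear loop reproduces their runs. Our aim is to keep their invariants.

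\begin{example}\label{ex:markov}
The loop $\prog_1$ in Figure~\ref{fig:loops} satisfies the Markov equation $x^2+y^2+z^2=3xyz$. So does the non-trivial linear loop $\loopie_1$, in which $\alpha=(5-\sqrt5)/10$ and $\beta=(5+\sqrt5)/10$. The $n$th state of $\loopie_1$ is $\gamma(2^n)$, where
\[
\gamma(t)=(1,\ \alpha t+\beta t^{-1},\ \beta t+\alpha t^{-1}).
\]
\end{example}

\begin{example}\label{ex:cone}
Let $\prog_2$ start at $(1,2,1)$ and iterate
\[
(x,y,z)\leftarrow\bigl(x(x^3+2y^3),\ -y(2x^3+y^3),\ z(x^3-y^3)\bigr).
\]
It satisfies $x^3+y^3=9z^3$, as does the linear loop that starts at the same point and doubles each variable. However, no linear loop has \emph{exactly} the invariants of $\prog_2$ (Proposition~\ref{prop:limits}).
\end{example}

\begin{figure}[t]
\begin{minipage}[t]{0.45\linewidth}
Loop $\prog_1$
\begin{algorithmic}
\STATE $(x,y,z):=(1,1,1);$
\WHILE{$\star$}
\STATE $(x,y,z):=(y,z,3yz-x);$
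\ENDWHILE
\end{algorithmic}
\end{minipage}%
\begin{minipage}[t]{0.53\linewidth}
Loop $\loopie_1$
\begin{algorithmic}
\STATE $(x,y,z,u,v):=(1,1,1,1,1);$
\WHILE{$\star$}
\STATE $(u,v):=(2u,v/2);$
\STATE $(y,z):=(\alpha u+\beta v,\ \beta u+\alpha v);$
\ENDWHILE
\end{algorithmic}
\end{minipage}
\caption{A polynomial loop and a linear loop for the same invariant.}
\label{fig:loops}
\end{figure}

\noindent\textbf{Our Contributions.}
The main result says that the behaviour in Example~\ref{ex:markov} is general.

\begin{theorem}\label{thm:main}
Let $\prog$ be a non-trivial polynomial program over $\KK$ and let $I\subseteq\KK[\bm x]$ be the ideal of all its invariants. Then $I$ is satisfied by a non-trivial linear loop over $\KK$ with auxiliary variables.

Moreover, every non-isolated point of the variety $V(I)$ is the initial state of such a loop whose $n$th state is $\gamma(2^n)$, for some vector $\gamma$ of Laurent polynomials.
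\end{theorem}

In particular, the linear loop can take over from $\prog$ at all but finitely many of the states that $\prog$ visits. Its auxiliary variables are updated by $z_j\leftarrow 2^jz_j$, which is a loop of the kind built in~\cite{KKV}. Linear images of those loops therefore solve every synthesis instance that a polynomial program solves.

Our second result concerns the number of variables. Log general type is a standard notion of birational geometry, recalled in Section~\ref{sec:birational}. We call a loop \emph{irreducible} if its ideal of invariants is prime. This condition matters when the initial state is prescribed, since otherwise a loop could jump from that state to an unrelated orbit.

\begin{theorem}\label{thm:bound}
There is a computable function $B$ such that the following hold for every ideal $I\subseteq\KK[x_1,\dots,x_d]$ generated in degree at most $\delta$, where $\delta\ge1$.
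\begin{enumerate}
\item Let $V$ be an irreducible component of $V(I)$ that has positive dimension and is not of log general type. Then every point of $V$ is the initial state of a non-trivial irreducible linear loop over $\KK$ that satisfies $I$ and has at most $d+B(d,\delta)+1$ variables.
\item If $I$ is the ideal of all invariants of a polynomial program, then \textup{(1)} applies to every component of positive dimension.
\item Given generators of $I$ with algebraic coefficients, it is decidable whether every complex point of $V(I)$ is the initial state of a non-trivial irreducible linear loop over $\CC$ that satisfies $I$, with any number of auxiliary variables. If so, then $d+B(d,\delta)+1$ variables suffice.
\end{enumerate}
\end{theorem}

This answers the question of \cite{HABK,KKV} over $\alg$, except when all positive-dimensional components of $V(I)$ are of log general type. We do not settle that case. Complex points appear in (3) because they include generic, or symbolic, initial values.

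The two theorems come from one geometric equivalence. We write $\Gm$ for the affine line without its origin.

\begin{theorem}\label{thm:geo}
For an irreducible complex affine variety $V$ of positive dimension, possibly singular, the following are equivalent.
\begin{enumerate}
\item[(i)] $V$ is not of log general type.
\item[(ii)] For some $N$, every point of $V$ lies in the image of a non-constant morphism $\Gm\to V$ of degree at most $N$.
\item[(iii)] Some irreducible variety admits infinitely many dominant morphisms to $V$.
\end{enumerate}
\end{theorem}

The implication (iii)$\Rightarrow$(i) is due to Tsushima~\cite{Tsu}, and (ii)$\Rightarrow$(iii) is easy. Our proof of (i)$\Rightarrow$(ii) uses the minimal model program~\cite{BCHM} and a theorem from the recent preprints of Xu~\cite{Xu} and of Chen and Tseng~\cite{CT2}.

Section~\ref{sec:prelim} states these tools. Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:geo}, and Section~\ref{sec:bound} proves Theorem~\ref{thm:bound}. Section~\ref{sec:further} gives consequences and limitations, and Section~\ref{sec:discussion} reviews earlier work.

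\section{Preliminaries}\label{sec:prelim}

\subsection{Algebraic Geometry}
Varieties may be reducible, and topological terms refer to the Zariski topology. We use two standard facts.

\emph{Transfer.} Over an algebraically closed field, first-order formulas define constructible sets. A first-order statement with parameters in the field keeps its truth value in every algebraically closed extension. When the parameters are algebraic numbers, this truth value is decidable.

\emph{Uncountability.} A non-empty open subset of an irreducible complex variety is not contained in a countable union of proper closed subsets. By induction on dimension, if an increasing sequence of constructible sets covers a complex variety, then one of the sets is the whole variety.

\subsection{Programs and Invariants}\label{sec:programs}
A \emph{polynomial program} over $\KK$ with variables $\bm y=(y_1,\dots,y_s)$ is a finite directed graph whose vertices are called \emph{locations}. Each edge carries a guard $h\in\KK[\bm y]$ and a polynomial map $\varphi\colon\KK^s\to\KK^s$. The edge may be taken when $h(\bm y)\ne0$, and taking it replaces $\bm y$ by $\varphi(\bm y)$. Runs start at a fixed location with a fixed vector $\bm y_0\in\KK^s$. This is essentially the model of~\cite{MS}.

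Let $R_\ell\subseteq\KK^s$ be the set of vectors reachable at location $\ell$, and let $\pr\colon\KK^s\to\KK^d$ be the projection onto the first $d$ coordinates. One location $\ell_*$ is distinguished. The \emph{orbit} of the program is $\OO=\pr(R_{\ell_*})$, and its \emph{invariant ideal} consists of the polynomials in $\KK[\bm x]$ that vanish on $\OO$. The variety of this ideal is the closure $\overline\OO$. The program \emph{satisfies} an ideal $I$ if $\OO\subseteq V(I)$, and it is \emph{non-trivial} if $\OO$ is infinite. A linear loop is a program with one location and one edge, with guard $1$ and linear $\varphi$.

\subsection{Laurent Curves}
A \emph{Laurent curve} in a variety $V\subseteq\KK^d$ is a non-constant vector
\[
\gamma(t)=\sum_{j=-m}^{m'}\bm c_jt^j\qquad(\bm c_j\in\KK^d,\ m,m'\ge0)
\]
that satisfies the equations of $V$ identically. Equivalently, it is a non-constant morphism $\Gm\to V$. Its \emph{degree} is the least possible value of $m+m'$. We put
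\[
V_{\le N}=\{\gamma(1):\gamma\text{ is a Laurent curve in $V$ of degree at most }N\}.
\]
This set is first-order definable, and hence constructible. By rescaling $t$, it contains the whole image of each such $\gamma$. If a non-constant polynomial vector $\bm p$ of degree at most $N$ satisfies the equations of $V$, then $\bm p(0)\in V_{\le N}$, as we may take $\gamma(t)=\bm p(t-1)$.

\begin{lemma}\label{lem:loop}
Let $\gamma$ be a Laurent curve of degree at most $N$ in $V(I)$. There is a non-trivial irreducible linear loop with at most $d+N+1$ variables that satisfies $I$ and whose $n$th state is $\gamma(2^n)$.
\end{lemma}
\begin{proof}
Take auxiliary variables $z_{-m},\dots,z_{m'}$ with initial value $1$, and start $\bm x$ at $\gamma(1)$. Use the simultaneous updates $z_j\leftarrow2^jz_j$ and $\bm x\leftarrow\sum_j2^jz_j\bm c_j$. The $n$th state is $\gamma(2^n)\in V(I)$. The orbit is infinite because $\gamma$ has finite fibres. A polynomial $p$ vanishes on the orbit exactly when $p(\gamma(t))=0$ in the domain $\KK[t,t^{-1}]$, so the invariant ideal is prime.
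\end{proof}

\subsection{Birational Geometry}\label{sec:birational}
Here the ground field is $\CC$, and our terminology follows~\cite{KoMo}. Let $V\subseteq\CC^d$ be irreducible of positive dimension, with closure $\overline V\subseteq\PP^d$. Choose a projective resolution $\pi\colon X\to\overline V$ such that the reduced preimage $D$ of the hyperplane at infinity has simple normal crossings. The variety $V$ is \emph{of log general type} if $K_X+D$ is big. This does not depend on the choices made~\cite[Chapter~11]{Iit}. For example, a curve is of log general type unless its normalisation is the affine line or $\Gm$.

\begin{theorem}[Tsushima~\cite{Tsu}]\label{thm:tsushima}
If $V$ is of log general type and $Y$ is an irreducible variety, then there are only finitely many dominant morphisms $Y\to V$.
\end{theorem}

Tsushima treats dominant \emph{strictly rational} maps, that is, rational maps whose graph is proper over the source. A dominant morphism induces such a map between resolutions, so singular varieties are covered.

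\begin{theorem}[{\cite[Theorem~1.2, Corollaries~1.3.3 and~3.9.2]{BCHM}}]\label{thm:bchm}
Let $(X,\Delta)$ be a projective $\QQ$-factorial klt pair, with $\Delta$ a $\QQ$-divisor.
\begin{enumerate}
\item[(a)] If $\Delta$ is big and $K_X+\Delta$ is pseudo-effective, then $(X,\Delta)$ has a log terminal model $(X_1,\Delta_1)$, and $K_{X_1}+\Delta_1$ is semiample.
\item[(b)] Let $X\to Z$ be a morphism to a normal projective variety. If $K_X+\Delta$ is not pseudo-effective over $Z$, then some minimal model program for $K_X+\Delta$ over $Z$ ends with a Mori fibre space.
\end{enumerate}
\end{theorem}

A non-constant morphism $u$ from $\PP^1$ to a smooth variety is \emph{free} if the pull-back of the tangent bundle by $u$ is globally generated.

\begin{theorem}[{Xu~\cite[Theorem~1.1]{Xu}; Chen and Tseng~\cite[Corollary~6.2]{CT2}}]\label{thm:fano}
Let $F$ be a projective klt variety of positive dimension with $-K_F$ ample. Then there is a free morphism from $\PP^1$ to the smooth locus of $F$.
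\end{theorem}

\section{From programs to linear loops}\label{sec:main}

The synthesis procedure is a plain search, and it never inspects the polynomial program.

\subsection*{Synthesis Procedure}\leavevmode\par\smallskip
\hrule\smallskip
\begin{description}
\item[Input] Generators of an ideal $I\subseteq\alg[\bm x]$ that is satisfied by some non-trivial polynomial program.
\item[Search] For $N=1,2,\dots$, decide whether $V(I)$ contains a Laurent curve of degree at most $N$. Stop at the first success and compute such a curve $\gamma$.
\item[Output] The loop of Lemma~\ref{lem:loop} for $\gamma$.
\end{description}
\smallskip\hrule\medskip

The difficulty lies in proving that the search stops. Let $V$ be a positive-dimensional component of the closure of the orbit of the program. Step~1 finds infinitely many dominant morphisms to $V$, so that $V$ is not of log general type. Step~2 finds a large family of rational functions with values in $V$. These may have many poles. Step~3 degenerates them to a function with at most two poles, which is a Laurent curve. Step~4 passes from general points of $V$ to all points.

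\subsection*{Step 1: Infinitely many dominant morphisms}

\begin{proposition}\label{prop:dominant}
Let $\OO$ be the orbit of a polynomial program over $\KK$, and let $V$ be an irreducible component of $\overline\OO$ of positive dimension. Then some irreducible variety over $\KK$ admits infinitely many dominant morphisms to $V$.
\end{proposition}
\begin{proof}
Call an irreducible component of $\overline{R_\ell}$ a \emph{piece at $\ell$}. We regard pieces at different locations as different. There are finitely many pieces, and $R_\ell\cap Y$ is dense in each piece $Y$ at $\ell$.

Consider an edge from $\ell$ to $\ell'$ labelled $(h,\varphi)$, and a piece $Y$ at $\ell$ on which $h$ does not vanish identically. The points of $R_\ell\cap Y$ with $h\ne0$ are dense in $Y$, and $\varphi$ sends them into $R_{\ell'}$. Hence $\varphi(Y)$ lies in some piece $Y'$ at $\ell'$. Fix one such $Y'$ and call $\varphi\colon Y\to Y'$ a \emph{move}. There are finitely many moves.

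A \emph{readout} is a morphism $Y\to\overline\OO$ obtained by following a possibly empty sequence of moves from a piece $Y$ to a piece at $\ell_*$, and then applying $\pr$. Let $G$ be the set of readouts whose image has closure $V$. Since there are finitely many pieces, it suffices to show that $G$ is infinite.

Suppose that $G$ is finite. Fix a piece $Y_0$ at the initial location that contains $\bm y_0$. Let $T$ be the union of the following sets:
\begin{enumerate}
\item[(a)] the closures $\overline{\pr(Y)}$, where $Y$ is a piece at $\ell_*$ and $\pr|_Y\notin G$;
\item[(b)] the closures of the images of the readouts $\rho\circ\sigma\notin G$, where $\rho\in G$ and $\sigma$ is a move;
\item[(c)] the points $\rho(\bm y_0)$, where $\rho\in G$ has domain $Y_0$.
\end{enumerate}
These are finitely many irreducible closed subsets of $\overline\OO$, and none equals $V$. As $V$ is a component of $\overline\OO$, none contains $V$. Thus $T$ is closed and $V\not\subseteq T$.

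Now take a run $\bm y_0,\dots,\bm y_n$ that ends at $\ell_*$. Each guard is non-zero at the vector where it is tested. So there are pieces $Y_i\ni\bm y_i$ and moves $\sigma_i\colon Y_{i-1}\to Y_i$ with $\sigma_i(\bm y_{i-1})=\bm y_i$. The readouts
\[
\rho_i=\pr\circ\,\sigma_n\circ\dots\circ\sigma_{i+1}\colon Y_i\to\overline\OO\qquad(0\le i\le n)
\]
satisfy $\rho_i(\bm y_i)=\pr(\bm y_n)$. If all of them lie in $G$, then $\pr(\bm y_n)$ is a point of type~(c). Otherwise let $i$ be the largest index with $\rho_i\notin G$. Then $\pr(\bm y_n)$ lies in a set of type~(a) if $i=n$, and of type~(b) if $i<n$. Hence $\OO\subseteq T$, and so $V\subseteq T$, a contradiction.
\end{proof}

\subsection*{Step 2: Rational functions with movable poles}
In Steps 2--4 the ground field is $\CC$. Let $V\subseteq\CC^d$ be a variety, let $\bm a\in V$, and let $r,b\ge1$. Define $S_{r,b}(\bm a)$ to be the set of pairs $(q,\bm g)\in\CC[\tau]\times\CC[\tau]^d$ such that
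\[
\deg q\le r,\qquad q(0)=1,\qquad \deg\bm g\le rb,\qquad \bm g(0)=\bm 0,\qquad \bm g\ne\bm 0,
\]
and such that $\bm a+\bm g/q^b$ satisfies the equations of $V$. This is a locally closed subset of an affine space. The denominator $q$ has $r$ free coefficients, and we show that the family can be made at least that large.

\begin{proposition}\label{prop:family}
Let $V$ be irreducible, of positive dimension, and not of log general type. Consider the points $\bm a\in V$ such that $\dim S_{r,b}(\bm a)\ge r$ for some $r,b\ge1$. They are not contained in a countable union of proper closed subsets of $V$.
\end{proposition}

Let $\pi\colon X\to\overline V$ and $D$ be as in Section~\ref{sec:birational}. Let $H$ be the pull-back to $X$ of the hyperplane at infinity. It is an effective, big and base-point-free divisor with support $D$. Fix an integer $b\ge1$ with $H\le bD$. We first find suitable rational curves on $X$.

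\begin{lemma}\label{lem:curves}
Suppose that $K_X+D$ is not big. Consider the non-constant morphisms $u\colon\PP^1\to X$ with $\deg u^*(K_X+D)\le0$. The union of their images is not contained in a countable union of proper closed subsets of $X$.
\end{lemma}
\begin{proof}
Choose a rational number $0<\eta<1/b$ and a general divisor $H'\in|H|$, and put $\Delta=D-\eta H+\eta H'$. The divisor $D+H'$ has simple normal crossings by Bertini's theorem, and the coefficients of $\Delta$ lie in $(0,1)$. So $(X,\Delta)$ is klt. Also $\Delta\sim_\QQ D$, and $\Delta$ is big.

We claim that there are a birational contraction $X\dashrightarrow X'$, with $X'$ klt and $\QQ$-factorial, and a Mori fibre space $X'\to Z'$, such that
\begin{equation}\label{eq:mfs}
(K_{X'}+D')\cdot C\le0\quad\text{for every curve $C$ in a fibre}
\end{equation}
and $-K_{X'}$ is ample over $Z'$. Here $D'$ is the push-forward of $D$.

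Suppose first that $K_X+D$ is not pseudo-effective. Apply Theorem~\ref{thm:bchm}(b) to $(X,\Delta)$, with $Z$ a point. The resulting Mori fibre space satisfies~\eqref{eq:mfs} strictly. Its relative Picard number is one, so the effective divisor $D'$ is nef over $Z'$. Hence $-K_{X'}$ is ample over $Z'$.

Suppose next that $K_X+D$ is pseudo-effective. Let $X_1$ be given by Theorem~\ref{thm:bchm}(a), and let $D_1$ be the push-forward of $D$. The divisor $K_{X_1}+D_1$ is semiample and not big. It is therefore $\QQ$-linearly equivalent to the pull-back of a $\QQ$-divisor $A$ under a fibration $X_1\to Z$ with $\dim Z<\dim X_1$. On a general fibre, $K_{X_1}$ is $\QQ$-linearly equivalent to $-D_1$, and $D_1$ is big. So $K_{X_1}$ is not pseudo-effective over $Z$. Apply Theorem~\ref{thm:bchm}(b) to $(X_1,0)$ over $Z$. This gives a Mori fibre space $X'\to Z'$ over $Z$ with $-K_{X'}$ ample over $Z'$. The divisor $K_{X'}+D'$ is still $\QQ$-linearly equivalent to the pull-back of $A$, so~\eqref{eq:mfs} holds with equality. This proves the claim.

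Since $X\dashrightarrow X'$ is a birational contraction, its inverse is an open immersion on an open set $U\subseteq X'$ whose complement has codimension at least two. Let $F$ be a general fibre of $X'\to Z'$. Then $F$ is klt of positive dimension, $-K_F$ is ample, and $F\setminus U$ has codimension at least two in $F$.

By Theorem~\ref{thm:fano}, the smooth locus of $F$ contains a free rational curve. Its general deformations avoid $F\setminus U$ and cover a dense open subset of $F$ \cite[II.3.5 and II.3.7]{Kol}. We may regard them as curves in $X$. On $U$ the divisors $K_X+D$ and $K_{X'}+D'$ agree, so by~\eqref{eq:mfs} these curves have $\deg u^*(K_X+D)\le0$.

Finally, given countably many proper closed subsets of $X$, choose $F$ so that $F\cap U$ lies in none of them. By uncountability, they do not cover the open subset of $F$ found above.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
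Let $V^\circ\subseteq V$ be a dense open set over which $\pi$ is an isomorphism. By Lemma~\ref{lem:curves}, it suffices to treat a point $\bm a\in V^\circ$ whose preimage $\tilde{\bm a}$ lies on a curve $u$ as in that lemma. We may assume that $u(0)=\tilde{\bm a}$.

The morphism $\pi\circ u$ is non-constant, so its image is not contained in the affine variety $V$. Thus the image of $u$ meets $D$ without being contained in it, and $r=\deg u^*D\ge1$. By Mori's estimate \cite[II.1.7]{Kol}, the space of morphisms $v\colon\PP^1\to X$ with $v(0)=\tilde{\bm a}$ has an irreducible component $W$ through $u$ with
\[
\dim W\ \ge\ -\deg u^*K_X\ \ge\ \deg u^*D\ =\ r.
\]

For $v\in W$, the divisor $v^*D$ has degree $r$ and avoids $0$. It is cut out by a binary form of degree $r$. Let $q_v(\tau)$ be the dehomogenisation of this form, scaled so that $q_v(0)=1$. The polar divisor of each coordinate function $x_i\circ\pi$ is at most $H$, and hence at most $bD$. Therefore
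\[
\bm g_v=(\pi\circ v-\bm a)\,q_v^{\,b}
\]
is a polynomial vector of degree at most $rb$ that vanishes at $0$.

Since $\pi$ is an isomorphism near $\tilde{\bm a}$, the map $\pi\circ v$ is non-constant and determines $v$. So $v\mapsto(q_v,\bm g_v)$ is an injective morphism from $W$ to $S_{r,b}(\bm a)$, and $\dim S_{r,b}(\bm a)\ge r$.
\end{proof}

\subsection*{Step 3: Removing all but two poles}

\begin{proposition}\label{prop:twopoles}
If $\dim S_{r,b}(\bm a)\ge r$, then $\bm a\in V_{\le N}$ for some $N$.
\end{proposition}

The idea is to place one pole much closer to $0$ than the others, and then to magnify until the others recede to infinity. This step is elementary, and it is where we rely most on $V$ being affine.

Let $\Omega$ be the field of Puiseux series in $\eps$ over $\CC$. It is algebraically closed, and it has a non-archimedean absolute value with $|\eps|<1$, divisible value group and residue field $\CC$. For a vector $\bm g$ of Laurent polynomials over $\Omega$, let $\norm{\bm g}$ be the largest absolute value of a coefficient. When $\norm{\bm g}\le1$, reducing the coefficients gives a vector $\overline{\bm g}$ over $\CC$.

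Suppose that $\norm{\bm a_\eps}\le1$, $\norm{\bm g}\le1$ and $\norm w=1$. If $\bm a_\eps+\bm g/w$ satisfies the equations of $V$, then so does its \emph{reduction} $\overline{\bm a_\eps}+\overline{\bm g}/\overline w$. This follows by clearing denominators and reducing coefficients.

In the next two lemmas, $\bm a_\eps\in\Omega^d$ has norm at most $1$ and reduction $\bm a$. Further, $\bm g\in\Omega[\tau]^d$ satisfies $\bm g(0)=\bm 0$, and $w\in\Omega[\tau]$ satisfies $w(0)=1$ and $\norm w=1$.

\begin{lemma}\label{lem:large}
If $\bm f=\bm a_\eps+\bm g/w$ satisfies the equations of $V$ and $\norm{\bm g}>1$, then $\bm a\in V_{\le\deg\bm g}$.
\end{lemma}
\begin{proof}
Write $\bm g=\sum_{j\ge1}\bm g_j\tau^j$ and choose $\lambda\in\Omega$ with
\[
|\lambda|=\min\{\norm{\bm g_j}^{-1/j}:\bm g_j\ne\bm 0\}<1.
\]
Then $\bm g(\lambda\tau)$ has norm $1$, and $w(\lambda\tau)$ reduces to $1$. So $\bm f(\lambda\tau)$ reduces to $\bm a$ plus a non-zero polynomial vector without constant term, of degree at most $\deg\bm g$.
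\end{proof}

\begin{lemma}\label{lem:onepole}
Let $m\ge1$, and suppose that $\overline w=1$ and $\bm g(1)\ne\bm 0$. If
\[
\bm f=\bm a_\eps+\frac{\bm g}{(1-\tau)^m\,w}
\]
satisfies the equations of $V$, then $\bm a\in V_{\le N}$ for $N=\max\{m,\deg\bm g\}$.
\end{lemma}
\begin{proof}
If $\norm{\bm g}>1$, apply Lemma~\ref{lem:large} with the denominator $(1-\tau)^mw$.

If $\norm{\bm g}=1$, then $\bm f(1-t)$ reduces to $\gamma(t)=\bm a+t^{-m}\,\overline{\bm g}(1-t)$. The second term is non-zero and vanishes at $t=1$. So $\gamma$ is a Laurent curve of degree at most $N$ with $\gamma(1)=\bm a$.

If $\norm{\bm g}<1$, we magnify at the pole instead. Write $\bm g(1-\sigma)=\sum_j\bm e_j\sigma^j$. Then $\norm{\bm e_j}<1$ for all $j$, and $\bm e_0\ne\bm 0$. Choose $\lambda\in\Omega$ with
\[
|\lambda|=\max_{0\le j<m}\norm{\bm e_j}^{1/(m-j)},
\]
so that $0<|\lambda|<1$. We have
\[
\bm f(1-\lambda/t)=\bm a_\eps+\frac{\sum_j\bm e_j\lambda^{j-m}\,t^{m-j}}{w(1-\lambda/t)}.
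\]
The denominator reduces to $1$. In the numerator, the coefficients with $j\ge m$ have norm less than $1$. Those with $j<m$ have norm at most $1$, with equality for at least one $j$. So the reduction is $\bm a$ plus a non-zero polynomial vector in $t$ without constant term, of degree at most $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twopoles}]
Consider the projection $S_{r,b}(\bm a)\to\CC^r$ that sends $(q,\bm g)$ to $q$.

Suppose that the fibre over some $q$ is infinite. Then one coefficient of $\bm g$ takes infinitely many values on this fibre. The set of these values is constructible, and hence cofinite in $\CC$. By transfer, the fibre has a point over $\Omega$ at which this coefficient equals $\eps^{-1}$. Lemma~\ref{lem:large} applies with $w=q^b$ and $\bm a_\eps=\bm a$.

Otherwise all fibres are finite. Since $\dim S_{r,b}(\bm a)\ge r$, the image of the projection contains a non-empty open set $\{P\ne0\}$. By transfer, the same is true over $\Omega$. The expression $P\bigl(\prod_{i=1}^r(1-\mu_i\tau)\bigr)$ is a non-zero polynomial in $\mu_1,\dots,\mu_r$. It therefore does not vanish on the whole product of the infinite sets $\CC^*\eps^i$, $1\le i\le r$. We obtain a point $(q,\bm g)$ of $S_{r,b}(\bm a)$ over $\Omega$ such that $q$ has $r$ roots $\theta_1,\dots,\theta_r$ with pairwise distinct absolute values.

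The vector $\bm f=\bm a+\bm g/q^b$ is non-constant, because $\bm g\ne\bm 0$ and $\bm g(0)=\bm 0$. It has no pole at infinity, because $\deg\bm g\le rb=\deg q^b$. So some $\theta_i$ is a pole of $\bm f$. Let $\theta$ be the pole of least absolute value, and let $m$ be the largest order of this pole among the coordinates of $\bm f$. Then
\[
\bm f(\theta\tau)=\bm a+\frac{\bm g'}{(1-\tau)^m\,w},\qquad
w=\prod_{|\theta_i|>|\theta|}\Bigl(1-\frac{\theta}{\theta_i}\,\tau\Bigr)^{b},
\]
where $\bm g'$ is a polynomial vector with $\bm g'(0)=\bm 0$ and $\bm g'(1)\ne\bm 0$. As $\overline w=1$, Lemma~\ref{lem:onepole} applies.
\end{proof}

\subsection*{Step 4: From general points to all points}

\begin{proposition}\label{prop:closed}
For every variety $V\subseteq\CC^d$ and every $N$, the set $V_{\le N}$ is closed.
\end{proposition}
\begin{proof}
Let $\bm a$ lie in the closure of the constructible set $V_{\le N}$. If $\bm a$ is isolated in that closure, then $\bm a\in V_{\le N}$. Otherwise some irreducible curve through $\bm a$ has all but finitely many of its points in $V_{\le N}$. A branch of this curve at $\bm a$ gives a non-constant vector $\bm a_\eps\in\CC[[\eps]]^d$ with reduction $\bm a$. By transfer, $V$ contains a Laurent curve $\gamma$ over $\Omega$ of degree at most $N$ with $\gamma(1)=\bm a_\eps$.

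Replacing $t$ by $t^{-1}$ if necessary, we may assume that the least exponent in $\gamma$ is $-m$, with $1\le m\le N$. Then
\[
\bm g(\tau)=(1-\tau)^m\bigl(\gamma(1-\tau)-\bm a_\eps\bigr)
\]
is a polynomial vector of degree at most $N$, with $\bm g(0)=\bm 0$ and $\bm g(1)\ne\bm 0$. Lemma~\ref{lem:onepole} with $w=1$ gives $\bm a\in V_{\le N}$.
\end{proof}

\subsection*{Output}
We now assemble the steps.

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Statement (ii) says that $V=V_{\le N}$ for some $N$.

(i)$\Rightarrow$(ii). By Propositions~\ref{prop:family} and~\ref{prop:twopoles}, the set $\bigcup_NV_{\le N}$ is not contained in a countable union of proper closed subsets of $V$. Each $V_{\le N}$ is closed by Proposition~\ref{prop:closed}, so one of them is $V$.

(ii)$\Rightarrow$(iii). The Laurent curves in $V$ with exponents between $-N$ and $N$ form a quasi-affine variety, and $\gamma\mapsto\gamma(1)$ maps it onto $V$. Let $W$ be an irreducible component that dominates $V$. For $k\ge1$, the morphism $W\times\Gm\to V$ given by $(\gamma,t)\mapsto\gamma(t^k)$ is dominant. These morphisms are distinct, because the degree of $\gamma(t^k)$ is $k$ times that of $\gamma$.

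(iii)$\Rightarrow$(i). This is Theorem~\ref{thm:tsushima}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $V(I)=\overline\OO$, and this variety has non-isolated points because $\OO$ is infinite. Any such point $\bm a$ lies on a component $V$ of positive dimension. Proposition~\ref{prop:dominant} gives infinitely many dominant morphisms to $V$ from one irreducible variety. They remain distinct and dominant over $\CC$. By Theorem~\ref{thm:geo}, the equality $V=V_{\le N}$ holds over $\CC$ for some $N$. By transfer, it holds over $\KK$. So $\bm a=\gamma(1)$ for a Laurent curve $\gamma$ in $V$ over $\KK$, and Lemma~\ref{lem:loop} gives the loop.
\end{proof}

If a program satisfies the input ideal of our procedure, then the closure of its orbit lies in the variety of that ideal. So does the Laurent curve just found, and hence the search stops.

\section{Bounding the number of variables}\label{sec:bound}

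By Theorem~\ref{thm:geo}, an irreducible variety $V$ of positive dimension either equals some $V_{\le N}$ or is of log general type. Each alternative has a finite certificate. This makes the bound on $N$ computable, and also independent of the coefficients of the equations.

\begin{proposition}\label{prop:uniform}
There is a computable function $B$ with the following property. Let $I\subseteq\CC[x_1,\dots,x_d]$ be generated in degree at most $\delta$. Let $V$ be an irreducible component of $V(I)$ that has positive dimension and is not of log general type. Then $V=V_{\le B(d,\delta)}$.
\end{proposition}
\begin{proof}
By B\'ezout's inequality, $V$ has degree at most $e=\delta^d$, and so it is the zero set of polynomials of degree at most $e$~\cite{Hei}. At most $\binom{e+d}{d}$ such polynomials are needed. Let $\bm c$ range over the coefficient vectors of systems of this size and degree, and write $V_{\bm c}$ for the zero set of the system.

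Suppose that $V_{\bm c}$ is irreducible of dimension $n\ge1$. A \emph{certificate} for $V_{\bm c}$ consists of the following data.
\begin{enumerate}
\item[(a)] Generators of the ideal of a smooth irreducible variety $X\subseteq\PP^k\times\PP^d$. The second projection must map $X$ birationally onto $\overline{V_{\bm c}}$, and the reduced preimage $D$ of the hyperplane at infinity must have simple normal crossings.
\item[(b)] An integer $m\ge1$ and non-zero rational $m$-canonical forms $\omega_0,\dots,\omega_n$, written in the coordinates $\bm x$. They must be global sections of $m(K_X+D)$, and the ratios $\omega_1/\omega_0,\dots,\omega_n/\omega_0$ must be algebraically independent.
\end{enumerate}
The \emph{size} of the certificate is the maximum of $k$, $m$ and the degrees of the polynomials that occur in it. By the definition of bigness, $V_{\bm c}$ has a certificate exactly when it is of log general type.

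The conditions in (a) and (b) are checked on affine charts by the Jacobian criterion, ideal membership, elimination and prime decomposition. These constructions have effective degree bounds that do not depend on the coefficients~\cite{Sei}. For a fixed size, the conditions are therefore expressed by a computable first-order formula in the coefficients.

For each $N$ we can thus compute two formulas. The formula $\Phi_N(\bm c)$ states that $V_{\bm c}=(V_{\bm c})_{\le N}$. The formula $\Psi_N(\bm c)$ states that $V_{\bm c}$ either is not irreducible of positive dimension, or has a certificate of size at most $N$. The constructible sets defined by $\Phi_N\vee\Psi_N$ increase with $N$. By Theorem~\ref{thm:geo}, they cover the space of all complex vectors $\bm c$. By uncountability, the sentence
\[
\forall\bm c\ \bigl(\Phi_N(\bm c)\vee\Psi_N(\bm c)\bigr)
\]
holds in $\CC$ for some $N$. These sentences are decidable, so the least such $N$ can be computed. Call it $B(d,\delta)$.

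If $V=V_{\bm c}$ is as in the statement, then $\Psi_N(\bm c)$ fails for every $N$. Hence $\Phi_{B(d,\delta)}(\bm c)$ holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Part (1) follows from Proposition~\ref{prop:uniform}, transfer and Lemma~\ref{lem:loop}. Part (2) follows from Proposition~\ref{prop:dominant} and Theorem~\ref{thm:tsushima}.

For (3), work over $\CC$ and put $B=B(d,\delta)$. We show that the property in question is equivalent to the first-order statement $V(I)=V(I)_{\le B}$, which is decidable. If this statement holds, then Lemma~\ref{lem:loop} supplies the loops, with at most $d+B+1$ variables.

Conversely, suppose that every point $\bm a\in V(I)$ is the initial state of a non-trivial irreducible linear loop that satisfies $I$. The closure of the orbit of this loop is irreducible and infinite, so $\bm a$ is not isolated in it. By Theorem~\ref{thm:main}, some Laurent curve in $V(I)$ passes through $\bm a$.

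Let $V$ be a component of $V(I)$. If $\bm a$ lies on $V$ and on no other component, then this curve lies in $V$. So $V$ has positive dimension, and the closed sets $V_{\le N}$ cover a non-empty open subset of $V$. By uncountability, one of them equals $V$. By Theorem~\ref{thm:geo}, $V$ is not of log general type, and Proposition~\ref{prop:uniform} gives $V=V_{\le B}$. As this holds for every component, $V(I)=V(I)_{\le B}$.
\end{proof}

\section{Further results}\label{sec:further}

\subsection{Affine Varieties without Laurent Curves}
The conjectures of Lang and Vojta~\cite{Lang,Voj} predict that an affine variety without Laurent curves has only subvarieties of log general type, and only finitely many integral points. Theorem~\ref{thm:main} confirms the second prediction for the sets of points that polynomial programs generate. Theorem~\ref{thm:geo} confirms the first.

\begin{corollary}\label{cor:groupless}
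Let $V$ be an irreducible complex affine variety that admits no non-constant morphism from $\Gm$.
\begin{enumerate}
\item Every irreducible closed subvariety of $V$ of positive dimension is of log general type.
\item Every morphism $\varphi\colon V\to V$ satisfies $\varphi^i=\varphi^j$ for some $i<j$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (1) is immediate from Theorem~\ref{thm:geo}. For (2), the closures of the sets $\varphi^k(V)$ decrease, so they stabilise at an irreducible variety $V'$. For large $k$, the morphisms $\varphi^k\colon V\to V'$ are dominant. If $V'$ is a point, they all coincide. Otherwise there are only finitely many of them, by (1) and Theorem~\ref{thm:tsushima}.
\end{proof}

Jelonek~\cite{Jel} proved that a quasi-affine variety with infinite automorphism group is uniruled. For an irreducible complex affine variety with infinite automorphism group, Theorem~\ref{thm:geo} gives more: every point lies on a rational curve with at most two places at infinity.

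\subsection{Limits of Linearisation}
Theorem~\ref{thm:main} cannot be strengthened to preserve the invariant ideal exactly, and it does not extend to programs that divide.

\begin{proposition}\label{prop:limits}\leavevmode
\begin{enumerate}
\item The invariant ideal of the loop $\prog_2$ in Example~\ref{ex:cone} is $\langle x^3+y^3-9z^3\rangle$. It is not the invariant ideal of any linear loop, whatever the number of auxiliary variables.
\item The equation $x^3+y^3=9$ is satisfied by a non-trivial loop whose updates are rational functions, but by no non-trivial polynomial program.
\end{enumerate}
\end{proposition}
\begin{proof}
The identity $a(a+2b)^3-b(2a+b)^3=(a+b)(a-b)^3$, with $a=x^3$ and $b=y^3$, shows that the orbit $\OO$ of $\prog_2$ lies on the cone $Q=V(x^3+y^3-9z^3)$. Along the orbit, $x$ and $z$ remain odd integers, and the $2$-adic valuation of $y$ grows by one at each iteration. Hence $(x/z,y/z)$ takes infinitely many values on the curve $E=V(x^3+y^3-9)$, which has genus one.

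These values are the states of a loop with rational updates. There is no Laurent curve in $E$, so (2) follows from Theorem~\ref{thm:main}.

For (1), some component of $\overline\OO$ dominates $E$ under $(x,y,z)\mapsto(x/z,y/z)$. If this component were a curve, it would be rational by Proposition~\ref{prop:dominant} and Theorem~\ref{thm:geo}, which is impossible. So it is the irreducible surface $Q$. On the other hand, the components of the closure of $\{M^n:n\ge0\}$ are points or toric varieties, for any matrix $M$~\cite{GS}. The components of the closure of the orbit of a linear loop are therefore unirational. Since $Q$ dominates $E$, it is not unirational.
\end{proof}

\begin{remark}
Suppose that guards $h=0$ were allowed as well. Given a finitely generated ring $R\subseteq\alg$, a program could then generate all of $R^d$ and test membership in a variety $V$, so that its orbit is $V\cap R^d$. Conversely, every orbit lies in $R^d$ for some such ring. For these programs over $\alg$, the first assertion of Theorem~\ref{thm:main} is therefore equivalent to the full Lang--Vojta prediction that $V\cap R^d$ is finite whenever $V$ contains no Laurent curve.
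\end{remark}

\section{Discussion and Conclusions}\label{sec:discussion}

\noindent\textbf{Related Works.}
Linear loops have been synthesised from templates of fixed size~\cite{HABK}, for pure difference ideals~\cite{KKV}, and for a single quadratic equation~\cite{HKKV}. Ait El Manssour et al.~\cite{AKSV} relate synthesis over $\mathbb Z$ and $\QQ$ to Hilbert's tenth problem and solve bit-bounded variants. Bayarmagnai, Mohammadi and Pr\'ebet~\cite{BMP} synthesise polynomial loops with branches from templates. Theorem~\ref{thm:main} shows that such updates solve no additional instances of the unconstrained problem once auxiliary variables and algebraic constants are available. For the restricted class of solvable loops, de Oliveira, Bensalem and Prevosto~\cite{OBP} give a linearisation that preserves the runs themselves.

On the geometric side, Keel and McKernan~\cite{KeMc} constructed rational curves with few places at infinity on surfaces, and proved Theorem~\ref{thm:fano} in dimension two. Jovinelly, Lehmann and Riedl~\cite{JLR} proved it for terminal threefolds. Lu and Zhang~\cite{LZ} deduce positivity of $K_X+D$ from hyperbolicity assumptions that also involve the strata of $D$, whereas Theorem~\ref{thm:geo} assumes nothing about the boundary.

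The recent work \cite{CT1,CT2,Xu} constructs rational curves with controlled contact with a boundary divisor in all dimensions. It is the closest precursor of Theorem~\ref{thm:geo} and supplies its deepest ingredient. In particular, we claim no priority for the existence of Laurent curves through general points when $K_X+D$ is not pseudo-effective, which is the setting of logarithmic bend-and-break.

The magnification in Step~3 is a non-archimedean relative of Brody's reparametrisation~\cite{Bro}. Jelonek and Laso\'n~\cite{JL} rescale polynomial curves of bounded degree in a similar way in order to take limits. McLean~\cite{McL} controls the number of punctures in limits of curves in affine varieties by the maximum principle.\smallskip

\noindent\textbf{Conclusions and Future Directions.}
Over $\alg$ and with auxiliary variables, three conditions on a set of invariants coincide: some non-trivial polynomial program satisfies them, some non-trivial linear loop satisfies them, and they have a non-constant solution in Laurent polynomials. Several questions remain.

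First, we do not bound the number of variables when all positive-dimensional components are of log general type. On such a component $V$, each $V_{\le N}$ is a proper closed subset. A degree bound valid at every point that lies on a Laurent curve would thus show that Laurent curves are not dense in $V$, which is again a prediction of Lang and Vojta. Where our bound does apply, we have no estimate of its growth.

Second, our loops may use irrational algebraic constants even when the program is rational. We do not know whether this can always be avoided.

Finally, non-triviality only guarantees that some state variable takes infinitely many values. It would be useful to prescribe which one. If a given state variable takes infinitely many values in a polynomial program, can it be made to do so in a linear loop that satisfies the same invariants?

\end{document}
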